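# MONOTONE REGRESSION WITH INDEPENDENT ERRORS: WHEN EXTRA DATA ON THE RESPONSE GIVE ROOT-$n$ CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that $n$ pairs $(X,Y)$ are supplemented by $p$ unpaired values of $X$ and $q$ unpaired values of $Y$. Can the unpaired values improve the rate at which $\mu(x)=E(Y\mid X=x)$ is estimated? We answer this question for the model $Y=\mu(X)+\epsilon$, where $\mu$ is increasing and $\epsilon$ is independent of $X$, with unknown distribution. The density of $\mu(X)$ is assumed to be bounded below on a central range, and to have $\nu-1$ square-integrable derivatives on the whole line, for an integer $\nu\ge2$. The error has eight moments, and the modulus of its characteristic function is at least a constant multiple of $(1+|t|)^{-\beta}$, where $\beta>\frac32$. Over sufficiently large classes of this type, the minimax mean integrated squared error between two fixed quantiles of $X$ has exact order
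$$n^{-1}+\min\big\{n^{-2\nu/(2\nu+1)},\;n^{-\nu/\beta}+q^{-2\nu/(2\nu+2\beta-1)}\big\},$$
whatever the value of $p$. Thus enough extra responses give the parametric rate if $\beta\le\nu$, an intermediate rate if $\nu<\beta<\nu+\frac12$, and no improvement otherwise. A single estimator, using neither $\nu$ nor $\beta$, attains the parametric rate whenever that is possible. If independence is weakened to conditional moment assumptions then the gain disappears, even when both marginal distributions are known.

**KEYWORDS.** Characteristic function, Deconvolution, Marginal data, Minimax rate, Residual, Unlinked regression.

**SHORT TITLE.** Regression with extra responses.

## 1. INTRODUCTION

Let $\mathcal Z=\{(X_1,Y_1),\ldots,(X_n,Y_n)\}$ be a random sample from the distribution of $(X,Y)$. Let $\mathcal X$ and $\mathcal Y$ be random samples of sizes $p$ and $q$ from the distributions of $X$ and $Y$, the three samples being independent. Our interest is in the regression mean, $\mu(x)=E(Y\mid X=x)$.

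Hall and Neumeyer (2006) studied this sampling scheme, and proposed copula-based estimators of both the joint density and $\mu$. Their theory concerns the copula density. They observed that marginal data, however plentiful, should not improve convergence rates in a problem which is intrinsically multivariate. This is what one expects if the copula and the marginals can be varied separately.

In the most familiar regression model they cannot. If $Y=\mu(X)+\epsilon$, with $\epsilon$ independent of $X$, then the distribution of $Y$ is a convolution, one factor of which involves $\mu$. Neither factor is known, and in general $\mathcal X$ and $\mathcal Y$ do not even identify $\mu$. The sample $\mathcal Z$ identifies $\mu$, but at a nonparametric rate. We ask what the samples achieve together.

For increasing $\mu$, under the smoothness and moment conditions of section 3, we find the minimax rate for all $n$, $p$ and $q$. It can be parametric, although both $\mu$ and the error distribution are infinite-dimensional unknowns. For example, take errors no smoother than Laplace, and a signal $\mu(X)$ whose density has one square-integrable derivative. The minimax mean integrated squared error is then of order $n^{-4/5}$ without extra data, and of order $n^{-1}$ when there are $n^{7/4}$ extra responses. Extra values of $X$ never alter the rate.

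Monotone regression from unpaired data alone was treated by Carpentier and Schlüter (2016), who expressed $\mu$ through a deconvolved quantile function. Rigollet and Weed (2019), Balabdaoui, Doss and Durot (2021) and Durot and Mukherjee (2024) gave convergence rates for known error distributions. Closest to our setting is section 7.1 of Balabdaoui, Doss and Durot (2021), which suggests estimating the error distribution from the residuals of a paired subsample. We use that idea. To our knowledge it has not been shown to improve on the rate available from the pairs themselves. Balabdaoui and Chen (2026) quantified the benefit of unpaired data in linear regression, where the rate is already parametric.

We also draw on deconvolution theory for the case where the errors are sampled directly; see Neumann (1997), Johannes (2009) and Dattner, Reiß and Trabs (2016). The thresholded reciprocal in section 2, terms of the form $n^{-\nu/\beta}$, and the comparison of two models having the same convolution come from the first two of those papers. Our problem differs in two respects. The errors are not observed, and their proxies depend on an estimator that converges more slowly than the rate we seek. Moreover, the pairs carry direct information about $\mu$, so lower bounds for deconvolution do not apply. That information is responsible for the second threshold, $\beta=\nu+\frac12$.

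## 2. METHODOLOGY

Put $W=\mu(X)$ and $\epsilon=Y-W$. Let $H$, $h$ and $Q=H^{-1}$ be the distribution function, density and quantile function of $W$, and write $\phi_W$, $\phi_\epsilon$ and $\phi_Y$ for characteristic functions. When $\mu$ is increasing and $\epsilon$ is independent of $X$,
$$\mu(x)=Q\{F_X(x)\},\qquad \phi_W=\phi_Y/\phi_\epsilon .$$
Fix $0<\eta\le\frac14$. We estimate $\mu$ on $\mathcal I=\{x:\eta\le F_X(x)\le1-\eta\}$, where it is assumed that $|\mu|\le A$ for a given $A$.

We begin with a conventional estimator. Let $\bar F$ be the empirical distribution function of $X_1,\ldots,X_m$, where $m=\lfloor n/2\rfloor$. Given $d\ge2$, divide $[\eta/2,1-\eta/2]$ into $K=\lceil n^{1/(2d+1)}\rceil$ equal cells. In each cell, fit a polynomial of degree $d-1$ by least squares to those points $(\bar F(X_i),Y_i)$, $i\le m$, whose first coordinate is in the cell. Let $\bar\mu_d(x)$ be the fitted value at $\bar F(x)$, truncated to $[-A,A]$, or zero if $\bar F(x)$ is in no cell.

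Next we use $\bar\mu_2$ as a pilot. Put $\mathcal J=\{x:\frac13<\bar F(x)\le\frac23\}$. Let $\hat\epsilon_1,\ldots,\hat\epsilon_M$ be the residuals $Y_i-\bar\mu_2(X_i)$ for which $m<i\le n$ and $X_i\in\mathcal J$, and let $\bar\epsilon$ be their mean. Define
$$\hat\phi_\epsilon(t)=\frac1M\sum_{j=1}^M e^{it(\hat\epsilon_j-\bar\epsilon)},\qquad \Lambda(t)=\hat\phi_\epsilon(t)^{-1}\,I\big\{|\hat\phi_\epsilon(t)|\ge M^{-1/2}\big\}.$$
Let $\hat\phi_Y$ be the empirical characteristic function of $\mathcal Y$, and $\widehat F_X$ the empirical distribution function of all $n+p$ values of $X$. For a cut-off $T\in[1,n^{1/4}]$, put
$$\widehat H(w)=\frac12-\frac1\pi\int_0^T\operatorname{Im}\big\{e^{-itw}\,\hat\phi_Y(t)\,\Lambda(t)\big\}\,\frac{dt}t,$$
$$\widehat Q(u)=-A+\int_{-A}^A I\{\widehat H(w)<u\}\,dw,\qquad \hat\mu(x)=\widehat Q\{\widehat F_X(x)\}.\tag{2.1}$$
If $M<8$, set $\hat\mu=0$. The function $\widehat Q$ is monotone even if $\widehat H$ is not. This way of inverting follows Dette, Neumeyer and Pilz (2006) and Chernozhukov, Fernández-Val and Galichon (2010).

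The cut-off can be chosen empirically. Sampling error in $\mathcal Y$ contributes at most a constant multiple of $V(T)/q$ to the risk, where
$$V(T)=\int_0^T|\Lambda(t)|^2\,(1+t)^{-2}\,dt .$$
We therefore take
$$\widehat T=\max\{T\in[1,n^{1/4}]:V(T)\le q/n\},\tag{2.2}$$
with $\widehat T=1$ if the set is empty.

## 3. THEORETICAL PROPERTIES

**3.1. General issues.** An informal calculation indicates what to expect. The pairs alone estimate each frequency component of $\mu$ with variance about $n^{-1}$, and the sum of these variances diverges. If $\phi_Y$ is known, the ratio $\phi_Y/\hat\phi_\epsilon$ estimates the component of $H$ at frequency $t$ with variance about
$$n^{-1}\,|\phi_W(t)|^2\big/\{t^2\,|\phi_\epsilon(t)|^2\}.$$
Suppose $|\phi_W(t)|^2/t^2$ is roughly $t^{-2\nu-1}$ and $|\phi_\epsilon(t)|$ is roughly $t^{-\beta}$. Then these variances are summable for $\beta<\nu$, and individually smaller than $n^{-1}$ for $\beta<\nu+\frac12$.

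For a rigorous treatment, fix an integer $\nu\ge2$ and constants $\beta>\frac32$ and $A,B>0$. We ask of the signal that:

> $F_X$ is continuous and $\mu$ is nondecreasing; $E(W^2)\le B$ and $P(|W|>A)\le\eta/8$; $h\ge B^{-1}$ on $[-A,A]$; and $\int|\phi_W(t)|^2(1+t^2)^{\nu-1}\,dt\le B$. (3.1)

We ask of the error that:

> $E(\epsilon^8\mid X)\le B$, and $|\phi_\epsilon(t)|\ge B^{-1}(1+|t|)^{-\beta}$ for all $t$. (3.2)

Condition (3.1) implies that $Q$ has $\nu$ square-integrable derivatives on the range of interest. No smoothness is required of $F_X$.

Let $\mathcal D$ be the class of distributions of $(X,Y)$ satisfying (3.1) and (3.2). Let $\mathcal C$ be the subclass in which $\epsilon$ is independent of $X$. Define
$$L(\tilde\mu)=\int_{\mathcal I}(\tilde\mu-\mu)^2\,dF_X,\qquad \mathcal R(\mathcal C)=\inf_{\tilde\mu}\,\sup_{\mathcal C}\,E\{L(\tilde\mu)\},$$
and define $\mathcal R(\mathcal D)$ analogously. The infimum is over all estimators computed from $\mathcal X$, $\mathcal Y$ and $\mathcal Z$.

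We allow $p=\infty$ or $q=\infty$, meaning that the corresponding marginal is known and replaces its estimator. A negative power of $q=0$ is read as $\infty$. Constants $C$, $c$, and those implicit in $\asymp$, depend only on $\nu,\beta,\eta,A$ and $B$.

**3.2. Theory for independent errors.**

**Theorem 1.** *There exists $B_0=B_0(\nu,\beta,\eta,A)$ such that, if $B\ge B_0$, then uniformly in $n\ge1$ and $0\le p,q\le\infty$,*
$$\mathcal R(\mathcal C)\asymp n^{-1}+\min\big\{n^{-2\nu/(2\nu+1)},\;n^{-\nu/\beta}+q^{-2\nu/(2\nu+2\beta-1)}\big\}.\tag{3.3}$$
*The rate is attained by $\bar\mu_\nu$ when the first term in the minimum is the smaller. Otherwise it is attained by $\hat\mu$ with $T=\min\{n^{1/4},q^{1/(2\nu+2\beta-1)}\}$.*

It follows that the extra data improve on the rate $n^{-2\nu/(2\nu+1)}$ if and only if
$$\beta<\nu+\tfrac12\quad\text{and}\quad q\big/n^{(2\nu+2\beta-1)/(2\nu+1)}\to\infty .$$
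The risk is $O(n^{-1})$ if and only if
$$\beta\le\nu\quad\text{and}\quad q\big/n^{1+(2\beta-1)/(2\nu)}\ \text{ is bounded away from zero.}\tag{3.4}$$

The error densities used for the lower bound have bounded Fisher information for location, and satisfy $|\phi_\epsilon(t)|\asymp(1+|t|)^{-\beta}$. Hence (3.3) remains true if these properties are also imposed, with sufficiently generous constants. In particular, the gain is not an effect of nonregular errors.

Attaining the parametric rate does not require knowledge of smoothness.

**Theorem 2.** *If $q\ge1$ and $\hat\mu$ is computed using the cut-off (2.2), then*
$$\sup_{\mathcal C}E\{L(\hat\mu)\}\le C\big\{n^{-1}+n^{-\nu/\beta}+(n/q)^{2\nu/(2\beta-1)}\big\}.$$
*In particular, this estimator, which does not involve $\nu$, $\beta$ or $B$, has risk $O(n^{-1})$ whenever (3.4) holds.*

**3.3. The role of independence.** For the larger class $\mathcal D$, the conclusion agrees with Hall and Neumeyer's observation.

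**Theorem 3.** *If $B$ is sufficiently large then $\mathcal R(\mathcal D)\asymp n^{-2\nu/(2\nu+1)}$, uniformly in $n\ge1$ and $0\le p,q\le\infty$.*

Thus monotonicity and roughness of the errors do not by themselves make the extra data useful. Proofs of the theorems are in the Appendix.

## 4. EXAMPLES AND LIMITATIONS

Condition (3.1) holds, for suitable $A$ and $B$, if $X$ is normal, the first $\nu$ derivatives of $\mu$ are bounded, and $\mu'$ is bounded away from zero. Condition (3.2) holds for independent Laplace errors with $\beta=2$, and for centred gamma errors with shape parameter $\beta$. For $\nu=2$, Theorem 1 gives the following orders of magnitude.

| $\beta$ | Gain begins at $q$ | Best rate | Best rate reached at $q$ |
|---|---|---|---|
| $2$ | $n^{7/5}$ | $n^{-1}$ | $n^{7/4}$ |
| $9/4$ | $n^{3/2}$ | $n^{-8/9}$ | $n^{5/3}$ |
| $\ge5/2$ | never | $n^{-4/5}$ | $0$ |

The smoothness in (3.1) is global. It excludes, for example, a uniform design with $\mu'$ bounded, for which $h$ has jumps. Normal errors are excluded by (3.2). We make no claim in those cases, and we have not studied finite-sample performance.

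## APPENDIX: Proofs

**A.1. Preliminaries.** The estimators in section 2 take values in $[-A,A]$, so $L\le4A^2$. In upper bounds we may therefore assume that $n$ is large. We use the inequality
$$P(\sup|\bar F-F_X|>x)\le2e^{-2mx^2}$$
(Massart, 1990), and its analogue for $\widehat F_X$.

Put $\mathcal U=[\eta/4,1-\eta/4]$. Monotonicity of $\mu$ and continuity of $F_X$ and $H$ give $H\{\mu(x)\}=F_X(x)$. By (3.1), $Q$ maps $\mathcal U$ into $[-A,A]$, we have $0<Q'\le B$ on $\mathcal U$, and $\mu(x)=Q\{F_X(x)\}$ whenever $F_X(x)\in\mathcal U$.

Also, $h,\ldots,h^{(\nu-2)}$ are uniformly bounded and $\int(h^{(\nu-1)})^2\le C$. On repeatedly differentiating $H\{Q(u)\}=u$, the derivative $h^{(\nu-1)}$ enters only linearly. Hence $\int_{\mathcal U}(Q^{(d)})^2\le C$ for $1\le d\le\nu$.

**Lemma 1.** *Uniformly over $\mathcal D$, for $2\le d\le\nu$, we have $[E\{L(\bar\mu_d)^4\}]^{1/4}\le Cn^{-2d/(2d+1)}$.*

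*Proof.* Let $\kappa=\sup|\bar F-F_X|$. The probability that $\kappa>\eta/(4K)$ is smaller than any power of $n^{-1}$, so we may work on the complementary event. There, $\bar F(x)$ lies in a cell for each $x\in\mathcal I$. The set of $x$ for which $\bar F(x)$ lies in a given cell has $F_X$-measure at most $C/K$, and on that set $|\mu(x)-Q\{\bar F(x)\}|\le B\kappa$.

In the $k$th cell, let $P_k$ be a Taylor polynomial of $Q$ of degree $d-1$, and let $r_k$ be the supremum of $|Q-P_k|$. The Cauchy–Schwarz inequality gives
$$r_k^2\le CK^{1-2d}\int_{\text{cell }k}(Q^{(d)})^2 .$$

The cell contains of order $m/K$ equally spaced design points. So the squared supremum over the cell of a polynomial of degree $d-1$ is at most $C$ times its mean square at those points. Since least squares is an orthogonal projection, the fitted polynomial $\widehat P_k$ satisfies
$$\sup_{\text{cell }k}|\widehat P_k-P_k|^2\le C\Big(r_k^2+\kappa^2+\frac Km\sum_{j=1}^dZ_{kj}^2\Big).$$
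Here the $Z_{kj}$ are the inner products of the error vector with an orthonormal basis of the fitted space.

Given the $X_i$, each $Z_{kj}$ is a weighted sum of independent centred errors, with squared weights adding to 1. Rosenthal's inequality gives $E(Z_{kj}^8)\le C$. Adding over cells,
$$L(\bar\mu_d)\le C\Big(K^{-2d}+\kappa^2+m^{-1}\sum_{k,j}Z_{kj}^2\Big),$$
and the lemma follows from Minkowski's inequality. ∎

**Lemma 2.** *Under (3.1), $L(\hat\mu)\le C\int(\widehat H-H)^2+C\hat\kappa^2$, where $\hat\kappa=\sup|\widehat F_X-F_X|$.*

*Proof.* For $u\in\mathcal U$, let $\mathcal S_u$ be the set of $w\in[-A,A]$ at which $I\{\widehat H(w)<u\}\ne I\{H(w)<u\}$. Write $|\mathcal S_u|$ for its Lebesgue measure. The formula for $\widehat Q(u)$ in (2.1) gives $Q(u)$ when $\widehat H$ is replaced by $H$. Therefore
$$\{\widehat Q(u)-Q(u)\}^2\le|\mathcal S_u|^2\le4\int_{\mathcal S_u}|w-Q(u)|\,dw\le4B\int_{\mathcal S_u}|H(w)-u|\,dw .$$
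If $w\in\mathcal S_u$ then $u$ lies between $H(w)$ and $\widehat H(w)$. Integrating over $u$, we obtain
$$\int_{\mathcal U}(\widehat Q-Q)^2\le2B\int(\widehat H-H)^2 .$$

The lemma is trivial if $\hat\kappa>\eta/2$. Otherwise take $x\in\mathcal I$ and $u=F_X(x)$. Monotonicity of $\widehat Q$ gives
$$|\hat\mu(x)-\mu(x)|\le\max_\pm|(\widehat Q-Q)(u\pm\hat\kappa)|+B\hat\kappa .$$
Square this and integrate over $u\in[\eta,1-\eta]$. ∎

**A.2. Upper bounds in Theorems 1 and 2.** Lemma 1 gives the bound for $\bar\mu_\nu$. To treat $\hat\mu$, let $T\in[1,n^{1/4}]$ be any function of $\mathcal Z$.

*Step 1: the residuals.* Let $\mathcal G$ be the sigma-field generated by the first $m$ pairs and the indicators $I(X_i\in\mathcal J)$, $m<i\le n$. Write $E'$ and $P'$ for expectation and probability given $\mathcal G$. Define
$$\mathcal E=\big\{\kappa\le\tfrac1{12},\ \ L(\bar\mu_2)\le\tfrac16n^{-1/2},\ \ M\ge n/24\big\}\in\mathcal G .$$
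If $\kappa\le\frac1{12}$ then $\mathcal J\subseteq\mathcal I$, and $\mathcal J$ has $F_X$-measure at least $\frac16$. By Lemma 1 and Markov's inequality,
$$P\{L(\bar\mu_2)>\tfrac16n^{-1/2}\}\le Cn^{-6/5}.$$
Together with a binomial tail bound for $M$, this gives $P(\mathcal E^c)\le C/n$. From now on we work on $\mathcal E$.

Given $\mathcal G$, the residuals are independent copies of $\epsilon+\Delta$. Here $\Delta$ is independent of $\epsilon$, and is distributed as $\mu(X)-\bar\mu_2(X)$ with $X$ conditioned to lie in $\mathcal J$. Thus
$$D\equiv E'(\Delta^2)\le6L(\bar\mu_2)\le n^{-1/2}.$$
Put $a=E'(\Delta)$, $\chi(t)=E'\{e^{it(\Delta-a)}\}$ and $\psi=\phi_\epsilon\chi$. For $0\le t\le n^{1/4}$,
$$|1-\chi(t)|\le\tfrac12t^2D\le\tfrac12,\qquad|\psi(t)|\ge c\,(1+t)^{-\beta}.\tag{A.1}$$

Let $z=\bar\epsilon-a$, so that $E'(z^2)\le C/n$. Define
$$\hat\psi(t)=\frac1M\sum_je^{it(\hat\epsilon_j-a)}=e^{itz}\hat\phi_\epsilon(t),\qquad\Lambda_0(t)=e^{-itz}\Lambda(t).$$
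Then $E'(\hat\psi)=\psi$, and $\Lambda_0=\hat\psi^{-1}I(|\hat\psi|\ge M^{-1/2})$.

*Step 2: the reciprocal.* This step adapts an argument of Neumann (1997). Put $S=\hat\psi-\psi$ and $v=1-|\psi|^2$, and note that $v\le\min(1,Ct^2)$. Since $S$ is a mean of bounded, independent, centred variables,
$$E'|S|^2=v/M,\qquad E'|S|^4\le Cv/M^2,\qquad E'|M^{1/2}S|^\ell\le C_\ell\quad(\ell\ge1).$$
Moreover,
$$|\psi\Lambda_0|\le1+M^{1/2}|S|,\tag{A.2}$$
so all conditional moments of $|\psi\Lambda_0|$ are bounded. We claim that
$$E'|\psi\Lambda_0-1|^2\le C\min\{1,\ v/(M|\psi|^2)\}.\tag{A.3}$$

The bound by a constant follows from (A.2). It suffices when $|\psi|<2M^{-1/2}$, for then $v/(M|\psi|^2)\ge\frac18$. Suppose instead that $|\psi|\ge2M^{-1/2}$. If $\Lambda_0=0$ then $|S|\ge\frac12|\psi|$. If $\Lambda_0\neq0$ then $|\psi\Lambda_0-1|=|S\Lambda_0|$. Using (A.2), in either case
$$|\psi\Lambda_0-1|\le(2|S|+M^{1/2}|S|^2)/|\psi| ,$$
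which proves (A.3).

By (A.1), (A.2) and Minkowski's inequality, for each nonrandom $s\in[1,n^{1/4}]$ and $\ell\ge1$,
$$[E'\{V(s)^\ell\}]^{1/\ell}\le C_\ell\,s^{2\beta-1}.\tag{A.4}$$

*Step 3: the risk.* The inversion formula for $H$ and Plancherel's identity give
$$\pi\int(\widehat H-H)^2=\int_0^T|\hat\phi_Y\Lambda-\phi_W|^2\,\frac{dt}{t^2}+\int_T^\infty|\phi_W|^2\,\frac{dt}{t^2}.$$
The last term is at most $BT^{-2\nu}$. Since $\phi_Y=\phi_W\psi/\chi$, we have from (A.1) that, for $0\le t\le n^{1/4}$,
$$|\hat\phi_Y\Lambda-\phi_W|\le|\hat\phi_Y-\phi_Y|\,|\Lambda|+|\phi_W|\,\big(2\,|\psi\Lambda_0-1|+t^2D+t|z|\big).$$
We bound the four contributions in turn.

The sample $\mathcal Y$ is independent of $\mathcal Z$, and $E|\hat\phi_Y-\phi_Y|^2\le\min(1,Ct^2)/q$. So the first contribution has expectation, given $\mathcal Z$, at most $CV(T)/q$.

For the other three, extend the integral to $[0,n^{1/4}]$. By (A.1), (A.3) and (3.1), the second has conditional expectation at most
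$$\frac Cn+C\sup_{t\ge1}\,t^{-2\nu}\min(1,t^{2\beta}/n)\le C\,(n^{-1}+n^{-\nu/\beta}),$$
where the term $C/n$ accounts for $t\le1$. The third is at most $D^2\int t^2|\phi_W|^2\le B/n$, because $\nu\ge2$. The fourth has conditional expectation at most $BE'(z^2)\le C/n$.

Combining these bounds with Lemma 2 and $E(\hat\kappa^2)\le C/n$,
$$E\{L(\hat\mu)\}\le C\Big(n^{-1}+n^{-\nu/\beta}+E\big[\{q^{-1}V(T)+T^{-2\nu}\}\,I(\mathcal E)\big]\Big).\tag{A.5}$$
For the nonrandom $T$ in Theorem 1, (A.4) and (A.5) give the required upper bound, since $n^{-\nu/2}\le n^{-1}$.

*Step 4: the empirical cut-off.* Theorem 2 is trivial if $q\le n$. If $q=\infty$ then $\widehat T=n^{1/4}$, and it follows from (A.5). In the remaining case,
$$V(\widehat T)/q\le n^{-1}+V(1)/q,$$
which has conditional expectation at most $C/n$.

Put $s_0=(q/n)^{1/(2\beta-1)}$. For $1<s\le n^{1/4}$, the inequality $\widehat T<s$ implies $V(s)>q/n$. Hence, by (A.4),
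$$P'(\widehat T<s)\le C_\ell\min\{1,(s/s_0)^{\ell(2\beta-1)}\}.$$
Choosing $\ell(2\beta-1)>2\nu$, we find that
$$E'(\widehat T^{-2\nu})\le n^{-\nu/2}+2\nu\int_1^{n^{1/4}}s^{-2\nu-1}P'(\widehat T<s)\,ds\le n^{-1}+Cs_0^{-2\nu}.$$
Substitution into (A.5) proves Theorem 2. ∎

**A.3. Lower bound in Theorem 1.** Write $f^{\rm Ft}(t)=\int e^{itw}f(w)\,dw$ and $d_H^2(f_1,f_2)=\int(f_1^{1/2}-f_2^{1/2})^2$. We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12).

> Suppose distributions are indexed by the vertices $\theta$ of an $N$-dimensional cube, and $d_H^2\le1$ for each neighbouring pair. Then every estimator of $\theta$ has, for some $\theta$, expected Hamming error at least $N/16$.

Recall also that $d_H^2$ is subadditive over independent observations. Constants in Steps 1–4 do not depend on $B$.

*Step 1: base densities.* Let $\omega(w)=(1+w^2)^{-5}$. Take a nonzero, even, infinitely differentiable function $\rho$ supported in $[-1,1]$, with $0\le\rho\le1$. Define $b$ by $b^{\rm Ft}=\rho$. Then $b$ is real, even and rapidly decreasing, and $b(0)>0$.

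Let $h_0(w)$ be the probability density proportional to $(\omega*b^2)(w/\sigma)$. Choose $\sigma$ so small that $h_0$ has mass at most $\eta/16$ outside $[-A,A]$. Then $h_0\asymp\omega$ and $|h_0'|\le C\omega$. Since $\omega$ is proportional to a scale mixture of normal densities, $h_0^{\rm Ft}$ is nonnegative. It is also compactly supported.

Let $g_0$ be the density with characteristic function
$$\phi_0(t)=\tfrac12\big\{h_0^{\rm Ft}(t)+(1+t^2)^{-\beta/2}\big\}.$$
This is a mixture of $h_0$ and a symmetrised gamma density. Hence $g_0\ge c\omega$, and $g_0$ has finite eighth moment. Since $\beta>\frac32$, the function $t(1+t^2)^{-\beta/2}$ and all its derivatives are square-integrable. Plancherel's identity then shows that $\int(g_0')^2/\omega<\infty$.

*Step 2: perturbations.* Choose $w_0>0$ so small that
$$b\ge\tfrac12b(0)\ \text{ on }[-w_0,w_0],\qquad w_0\sup h_0\le\tfrac18,\qquad\lambda\equiv\pi/w_0\ge5 .$$
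Let $\rho^*$ be even and infinitely differentiable, equal to 1 on $[-1,1]$, and supported in $[-2,2]$. Take an integer $N\ge N_0$, where $N_0$ is a large constant, and let $k$ range over $N+1,\ldots,2N$. Put
$$\delta=N^{-\nu-1/2},\qquad\rho_k(t)=\rho(|t|-\lambda k),\qquad\rho_k^*(t)=\rho^*(|t|-\lambda k).$$
For $0<\tau\le1$ and $\theta\in\{0,\tau\}^N$, define
$$\phi_1=h_0^{\rm Ft}+\tfrac12\delta|t|\sum_k\rho_k^*,\qquad s_\theta=1+\sum_k\theta_k\rho_k,$$
$$h_\theta^{\rm Ft}=\phi_1\,s_\theta,\qquad g_\theta^{\rm Ft}=\phi_0/s_\theta .$$
The convolution $h_\theta*g_\theta$ does not depend on $\theta$.

For large $N_0$, the supports of $h_0^{\rm Ft}$ and of the $\rho_k^*$ are all disjoint. Therefore
$$h_\theta^{\rm Ft}-h_0^{\rm Ft}=\tfrac12\delta|t|\sum_k(\rho_k^*+\theta_k\rho_k),\qquad g_\theta^{\rm Ft}-\phi_0=\phi_0\sum_k\Big(\frac1{1+\theta_k\rho_k}-1\Big).\tag{A.6}$$

Suppose $f^{\rm Ft}$ is a sum of $j$ smooth terms, each supported in $\{t:||t|-\lambda k|\le2\}$ for a different $k$. Suppose their derivatives of orders $0$ to $10$ are bounded by $\alpha$. Integration by parts and Plancherel's identity give
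$$|f|\le Cj\alpha\,\omega,\qquad\int f^2/\omega\le Cj\alpha^2,\qquad\int(f')^2/\omega\le Cj\alpha^2N^2.\tag{A.7}$$
In the two sums at (A.6) we may take $\alpha=C\delta N$ and $\alpha=C\tau N^{-\beta}$, respectively. Hence
$$|h_\theta-h_0|\le CN^{3/2-\nu}\omega\le\tfrac12h_0,\qquad|g_\theta-g_0|\le CN^{1-\beta}\omega\le\tfrac12g_0 .$$
Both $h_\theta$ and $g_\theta$ are therefore symmetric probability densities. In addition,
$$\int\frac{(g_\theta')^2}{g_\theta}\le C(1+N^{3-2\beta})\le C,\qquad\tfrac12\phi_0\le g_\theta^{\rm Ft}\le\phi_0,$$
$$\int|h_\theta^{\rm Ft}|^2(1+t^2)^{\nu-1}\,dt\le C\,(1+\delta^2N^{2\nu+1})\le C .$$

Let $H_\theta$ and $Q_\theta$ be the distribution and quantile functions of $h_\theta$. Take $X$ standard normal, $U=F_X(X)$ and $Y=Q_\theta(U)+\epsilon$. In *family I* the density of $\epsilon$ is $g_\theta$, and in *family II* it is $g_0$. The bounds above show that both families lie in $\mathcal C$ when $B\ge B_0$. In both, $F_X$ is fixed. In family I, $F_Y$ is fixed as well.

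*Step 3: separation.* By (A.6), and comparing Fourier transforms of derivatives,
$$H_\theta(w)-H_{\theta'}(w)=\delta\,b(w)\sum_k(\theta_k-\theta_k')\sin(\lambda kw).\tag{A.8}$$
If $|w|\le w_0$ then $u=H_\theta(w)\in[\frac14,\frac34]$, and
$$|H_\theta(w)-H_{\theta'}(w)|=|H_{\theta'}\{Q_{\theta'}(u)\}-H_{\theta'}\{Q_\theta(u)\}|\le C\,|Q_\theta(u)-Q_{\theta'}(u)| .$$
On $[-w_0,w_0]$ the sines are orthogonal, and $b$ and $h_\theta$ are bounded below. Consequently,
$$\int_\eta^{1-\eta}(Q_\theta-Q_{\theta'})^2\ge c\int_{-w_0}^{w_0}(H_\theta-H_{\theta'})^2\ge c\,\delta^2\sum_k(\theta_k-\theta_k')^2.\tag{A.9}$$

*Step 4: closeness.* Let $\theta$ and $\theta'$ be neighbours. For $0\le s\le1$, the distribution $(1-s)H_\theta+sH_{\theta'}$ has density at least $\frac12h_0$. Differentiating its quantile function in $s$, and using the Cauchy–Schwarz inequality and (A.8), we obtain
$$\int_0^1(Q_\theta-Q_{\theta'})^2\le2\int(H_\theta-H_{\theta'})^2/h_0\le C\tau^2\delta^2 .$$
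A shift of size $x$ moves a density $g$ by at most $\frac14x^2\int(g')^2/g$ in $d_H^2$. Also, by (A.7) with $j=1$, $d_H^2(g_\theta,g_{\theta'})\le C\tau^2N^{-2\beta}$. Thus, for one pair $(X,Y)$,
$$d_H^2\le C\tau^2(N^{-2\nu-1}+N^{-2\beta})\ \text{ in family I},\qquad d_H^2\le C\tau^2N^{-2\nu-1}\ \text{ in family II}.$$

In family II, the density $h_\theta*g_0$ of an unpaired response is at least $c\omega$. The difference between two neighbouring such densities satisfies (A.7) with $j=1$ and $\alpha=C\tau\delta N^{1-\beta}$. So one unpaired response contributes at most $C\tau^2N^{1-2\nu-2\beta}$ to $d_H^2$.

*Step 5: conclusion.* Given any estimator of $\mu$, estimate $\theta$ by the vertex whose regression function is nearest to it in $L_2(\mathcal I,F_X)$. By (A.9), the triangle inequality and Assouad's lemma,
$$\mathcal R(\mathcal C)\ge c\,\tau^2\delta^2N=c\,\tau^2N^{-2\nu},$$
provided that $d_H^2\le1$ for the full dataset at neighbouring vertices. By Step 4, this holds for each of the following choices, with $c$ small and $C$ large:

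(i) family I, with $N=N_0$ and $\tau=cn^{-1/2}$;

(ii) family I, with $\tau=1$ and $N=\lceil C\max\{n^{1/(2\nu+1)},n^{1/(2\beta)}\}\rceil$;

(iii) when $q<\infty$, family II, with $\tau=1$ and $N=\lceil C\max\{n^{1/(2\nu+1)},q^{1/(2\nu+2\beta-1)}\}\rceil$.

The resulting lower bounds are constant multiples of
$$n^{-1},\qquad\min\{n^{-2\nu/(2\nu+1)},n^{-\nu/\beta}\},\qquad\min\{n^{-2\nu/(2\nu+1)},q^{-2\nu/(2\nu+2\beta-1)}\}.$$
Since $\min(x,y+y')\le\min(x,y)+\min(x,y')$ for nonnegative numbers, (3.3) follows. ∎

**A.4. Proof of Theorem 3.** The upper bound is Lemma 1. For the lower bound, retain $h_0$, $g_0$ and $U$ from section A.3, and let $Q_0$ be the quantile function of $h_0$.

Take nonzero, infinitely differentiable, compactly supported functions $\zeta$ and $\xi$, with $\zeta$ supported in $(0,1)$, $\int\zeta=\int\xi=0$ and $\int y\,\xi(y)\,dy=1$. For $\theta\in\{0,1\}^N$, put
$$\Delta_\theta(u)=N^{-\nu}\sum_{k=1}^N\theta_k\,\zeta\{4N(u-\tfrac38)-k+1\},$$
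$$f_\theta(u,y)=g_0\{y-Q_0(u)\}+\Delta_\theta(u)\,\xi(y).$$
For large $N$, $f_\theta$ is a density for $(U,Y)$. Neither of its marginals depends on $\theta$, and $E(Y\mid U=u)=Q_0(u)+\Delta_\theta(u)$.

The function $\Delta_\theta$ vanishes outside $(\frac38,\frac58)$, has $\nu$ uniformly bounded derivatives, and satisfies $\sup|\Delta_\theta'|=O(N^{1-\nu})$. So the regression function is increasing. The density of $W$ equals $h_0$ outside a fixed subinterval of $[-A,A]$, and on that subinterval it is bounded below and has $\nu-1$ uniformly bounded derivatives. Thus (3.1) holds for large $B$, as does the moment condition in (3.2). Furthermore,
$$\phi_\epsilon(t)=\phi_0(t)\int_0^1e^{-it\Delta_\theta}\,du+\xi^{\rm Ft}(t)\int_0^1\Delta_\theta\,e^{-it(Q_0+\Delta_\theta)}\,du .$$
The first integral has modulus at least $\frac34-\frac14$, and $|\xi^{\rm Ft}|\le C\phi_0$. Hence $|\phi_\epsilon|\ge\frac14\phi_0$ for large $N$, and all these distributions lie in $\mathcal D$.

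For neighbouring vertices, one pair contributes at most $CN^{-2\nu-1}$ to $d_H^2$, and the unpaired data contribute nothing. The squared distance between two regression functions is a constant multiple of $N^{-2\nu-1}$ times the Hamming distance. Assouad's lemma, with $N=\lceil Cn^{1/(2\nu+1)}\rceil$, gives $\mathcal R(\mathcal D)\ge c\,n^{-2\nu/(2\nu+1)}$. ∎

## REFERENCES

BALABDAOUI, F. AND CHEN, J. (2026). Semi-supervised learning in unmatched linear regression using an empirical likelihood approach. arXiv:2601.19649.

BALABDAOUI, F., DOSS, C.R. AND DUROT, C. (2021). Unlinked monotone regression. *J. Mach. Learn. Res.* **22**, 1–60.

CARPENTIER, A. AND SCHLÜTER, T. (2016). Learning relationships between data obtained independently. *Proc. Mach. Learn. Res.* **51**, 658–666.

CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I. AND GALICHON, A. (2010). Quantile and probability curves without crossing. *Econometrica* **78**, 1093–1125.

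DATTNER, I., REISS, M. AND TRABS, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli* **22**, 143–192.

DETTE, H., NEUMEYER, N. AND PILZ, K.F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli* **12**, 469–490.

DUROT, C. AND MUKHERJEE, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

HALL, P. AND NEUMEYER, N. (2006). Estimating a bivariate density when there are extra data on one or both components. *Biometrika* **93**, 439–450.

JOHANNES, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* **37**, 2301–2323.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

NEUMANN, M.H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* **7**, 307–330.

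RIGOLLET, P. AND WEED, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* **8**, 691–717.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
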